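# How Many Simulation Replications Do Gradient Estimators Save? Sharp Bounds for Fixed and Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient estimators improve stochastic kriging (SK), but the number of replications they save has been an open question. We answer it up to constant factors, for arbitrary metamodels as well as for SK. In dimension $d\ge3$, any metamodel built from $N$ replications on a fixed design can be matched by a gradient-based metamodel that uses a fraction of order $(\delta N)^{-2/d}$ of the replications. The match is to within an additive $\delta\ge1/N$ in integrated mean squared error, and it holds simultaneously for all simulators that satisfy a second-moment bound. This fraction is optimal. Against arbitrary sequential designs, in contrast, no saving beyond a constant factor can be guaranteed. Under the Gaussian random field model of SK, the saving holds against sequential designs too, for every covariance with continuously differentiable paths. It has the exact order for every isotropic covariance with a nonincreasing spectral density. Finally, we show that the allocation rule of adaptive sequential kriging forfeits the saving and that a simple modification attains it.

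**Keywords:** simulation • stochastic kriging • gradient estimation • sequential sampling

## 1. Introduction

A metamodel replaces an expensive stochastic simulation by an explicit approximation of its mean response. Its cost usually lies in the replications needed to fit it. Many simulations can also return an unbiased estimate of the gradient at little extra expense, so it is natural to ask how many replications these estimates save.

Chen et al. (2013) incorporated gradient estimators into the stochastic kriging (SK) model of Ankenman et al. (2010), obtaining stochastic kriging with gradient estimators (SKG); see also Qu and Fu (2014). Wang and Hu (2018) proved that SKG never has a larger mean squared error than SK on the same design. They also proposed adaptive sequential kriging (ASK), which adds design points until the integrated mean squared error (IMSE) meets a target. They left open the rigorous quantification of the savings in design points and replications.

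The statistical literature gives convergence rates for particular models. Hall and Yatchew (2007, 2010) showed that derivative data can lower the effective dimension of nonparametric regression. Dai (2025) obtained minimax rates for tensor-product spaces, and Brogat-Motte et al. (2026) obtained rates for kernel regression with differential observations. Each of these results concerns a specified smoothness class or estimator. None says what gradients are worth relative to a given metamodel, design, or covariance.

In this paper, we determine this exchange rate. For $t\ge0$, let

$$
\psi(t)=\begin{cases}1,&d=1,\\ \log(2+t),&d=2,\\ (1+t)^{1-2/d},&d\ge3.\end{cases}
$$

Our main result is that any predictor based on $N$ replications on a fixed design is matched, to within an additive error $\delta$, by a gradient-based predictor that uses $O(\psi(\delta N)/\delta)$ replications. The original predictor may be SK with estimated parameters, a neural network, or any other rule. The comparison holds at each response surface separately, with leading constant one, and it requires no smoothness beyond a bounded continuous gradient. The bound is optimal in every dimension.

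Sequential designs behave differently. For $d\ge3$, we construct sequential procedures that cannot be matched with fewer than a constant fraction of their replications. Even one round of adaptation reduces the guaranteed saving from a power of $\delta N$ to at most a power of its logarithm.

This obstruction disappears under the random field model of SK. There we prove the saving for every covariance, together with a converse for a large isotropic class. We also show that ASK, even when it uses gradients, needs at least the order of replications that optimal SK needs without them. Allocating one replication at a time removes this loss.

Several of our tools come from other areas. We use the relation between mutual information and estimation error of Guo et al. (2005), and randomly truncated Taylor series as in Blanchet et al. (2015). Lemma 3 is related in spirit to the comparison of noisy channels with erasure channels in Polyanskiy and Wu (2017). Ben-David and Blais (2020) found a contrast between adaptive and nonadaptive algorithms for noisy Boolean queries, and our sequential construction shares their use of an address. The analysis in Section 4.2 adapts an argument of Mussmann (2026).

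Section 2 sets up the problem. Section 3 treats arbitrary metamodels, and Section 4 treats SK and SKG. Section 5 gives examples, and Section 6 concludes. Longer proofs are in the appendix.

## 2. Metamodeling With and Without Gradient Estimators

Let $\mathscr X=[-1,1]^d$. Integrals over $\mathscr X$ and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure, and $|\cdot|$ is the Euclidean norm. For a response surface $f\in C^1(\mathscr X)$, write $Jf=(f,\nabla f)$. A replication at $x$ returns a response $y$ and a gradient estimate $D$, and the pair $(y,D)$ has mean $Jf(x)$. Given $f$, replications are independent.

A *procedure* chooses where to run replications and outputs a predictor $\hat f\in L^2$. A *value procedure* sees only the responses, whereas a *gradient procedure* sees both outputs. A design is *sequential* if it may depend on earlier outputs, and *fixed* otherwise. The fixed design of a value procedure is a deterministic list $x_1,\dots,x_N$, with repetitions allowed. Gradient procedures may randomize.

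Section 3 uses the following model.

**Assumption 1.** *The response is $\mathcal N(f(x),V(x))$, where $V\ge v>0$ is a given function, and $E[y^2+|D|^2]\le B^2$ at every $x$.*

Let $\mathscr S$ be the set of all simulators that satisfy Assumption 1. A simulator $s\in\mathscr S$ specifies both $f$ and the law of the gradient noise. This noise need not be normal or independent of $y$. The risk of a procedure is $R(s)=E_s\|\hat f-f\|^2$. A gradient procedure with risk $R^+$ is said to *$\delta$-match* a value procedure with risk $R$ if

$$R^+(s)\le R(s)+\delta\qquad\text{for every }s\in\mathscr S .$$

Section 4 uses the kriging model, with known trend set to zero.

**Assumption 2.** *The surface $f$ is a zero-mean Gaussian random field with $C^1$ paths. The noise $(y,D)-Jf(x)$ is $\mathcal N(0,\Sigma(x))$ and independent of $f$, where $\Sigma$ is continuous and $\Sigma(x)\succeq vI$.*

In this model, put $V=\Sigma_{11}$ and $B^2=\max_xE[y^2+|D|^2]$, where expectations include $f$. The SK and SKG predictors are the conditional means of $f$. Their errors $E\|\hat f-f\|^2$ are denoted by $\mathrm{IMSE}$ and $\mathrm{IMSE}^+$.

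Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $v$, and $B$.

## 3. Replication Savings for Arbitrary Metamodels

### 3.1. Fixed Designs

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\delta\le1$.*

(a) *Every value procedure with a fixed design of $N$ replications is $\delta$-matched by a gradient procedure with a fixed design of at most $C\psi(\delta N)/\delta$ replications.*

(b) *Let $V\equiv v$, $B^2>(d+1)v$, $t=\delta N\ge1$, and $N\ge Ct^C$. There is a value procedure with a fixed design of at most $N$ replications such that every gradient procedure that $\delta$-matches it, sequential or not, needs a budget of at least $c\psi(t)/\delta$ replications.*

**Proof.** See Appendix A.4. □

The proof of part (a) has three steps. We estimate the averages of $f$ over a grid of cells. We then show that these estimates, together with noisy differences within cells, are almost as informative as the original data. Finally, we replace the noisy differences by a small number of gradient estimates.

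Let $q=\lceil(1+\delta N)^{1/d}\rceil$ and $h=1/q$, so that

$$\psi(q^d)\le C\psi(\delta N),\qquad Nh^2\le C\psi(\delta N)/\delta. \tag{1}$$

Partition $\mathscr X$ into $q^d$ congruent cubes $Q_j$, and let $\mu_j$ be the average of $f$ on $Q_j$. Refine this partition into $r$ congruent subcubes of diameter at most $\sqrt\delta/B$. Define

$$a_i=f(x_i)-\mu_{j(i)},\qquad g_l=(\text{average of }f\text{ on subcube }l)-\mu_{j(l)},$$

where $j(i)$ and $j(l)$ index the containing cells.

Each $a_i$ and each $g_l$ has the form $E[f(z')-f(z)]$ for random points $z,z'$ in one cell. A *probe* draws these points, runs one replication at a uniform point of the segment between them, and returns $G=(z'-z)^\top D$. A probe is unbiased for its target, and

$$EG^2\le4dB^2h^2. \tag{2}$$

**Lemma 1.** *For any integer $q\ge1$, at most $C\psi(q^d)/\delta$ replications at independent uniform points give unbiased estimators $\hat\mu_j$ with $E(\hat\mu_j-\mu_j)^2\le\delta/2$ for all $j$.*

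**Proof.** See Appendix A.1. □

Write $\operatorname{mmse}(\cdot\mid\cdot)$ for the expected squared error of the conditional mean. Let $\mathbf y$ denote the responses at $x_1,\dots,x_N$.

**Lemma 2.** *Let $f$ be random with $E|Jf(x)|^2\le B^2$ for all $x$, and suppose that $E(\hat\mu_j-\mu_j)^2\le\delta$ for all $j$. Put*

$$A_i=a_i+\sqrt{v/2}\,\xi_i,\qquad W_l=g_l+\sqrt{r/N}\,\xi_l',$$

*where the $\xi_i$ and $\xi_l'$ are independent standard normal variables, independent of $(f,\hat\mu)$. Let $f^*$ equal $\hat\mu_{j(l)}+E[g_l\mid\hat\mu,A,W]$ on subcube $l$. Then*

$$E\|f^*-f\|^2\le\operatorname{mmse}(f\mid\mathbf y)+(2+2/v)\delta .$$

**Proof.** See Appendix A.2. □

There are $N+r$ variables $A_i$ and $W_l$, so we cannot afford even one probe for each. The next lemma shows that any bounded function of them can nevertheless be replaced by a statistic with the same mean and no larger variance.

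**Lemma 3.** *Let $\sigma_1,\dots,\sigma_k>0$. Suppose that independent sequences of i.i.d. probes are available, with unknown means $u_1,\dots,u_k$ and second moments at most $\eta^2$. One can choose random numbers of probes in advance, with total $T$ satisfying*

$$ET\le32\eta^2\sum_i\sigma_i^{-2},\qquad \operatorname{Var}T\le2ET,$$

*so that the following holds. For each bounded measurable $\varphi$, there is a statistic $\tilde\varphi$ of the probes, not depending on their laws, with*

$$E\tilde\varphi=E\varphi(Y),\qquad E\tilde\varphi^2\le E\varphi(Y)^2,$$

*where the $Y_i\sim\mathcal N(u_i,\sigma_i^2)$ are independent.*

**Proof.** See Appendix A.3. □

Taking $\delta$ equal to the target error in Theorem 1(a) transfers convergence rates.

**Corollary 1.** *Let $d\ge3$ and $a\ge0$. If value procedures with fixed designs attain risk $\varepsilon$ on a subset of $\mathscr S$ with $O(\varepsilon^{-1-a})$ replications, then gradient procedures do so with $O(\varepsilon^{-1-a(1-2/d)})$ replications.*

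For example, tensor-product spaces of smoothness $m$ have $a=1/(2m)$ up to logarithmic factors. The resulting error exponent $2md/((2m+1)d-2)$ is the one found by Dai (2025).

**Remark 1.** The gradient design in Theorem 1(a) is explicit and does not depend on the original predictor. The matching predictor comes from a minimax argument and may depend on that predictor and on $V$. We make no claim about its computational cost.

### 3.2. Sequential Designs

A gradient procedure can always match a value procedure by copying it. The next theorem shows that, for sequential designs, nothing substantially better can be guaranteed.

**Theorem 2.** *Let $d\ge3$, $V\equiv v$, $B^2>(d+1)v$, $t=\delta N\ge1$, and $N\ge Ct^C$.*

(a) *There is a sequential value procedure with at most $N$ replications such that every gradient procedure that $\delta$-matches it needs a budget of at least $cN$.*

(b) *There is a value procedure with at most $N$ replications and at most two stages for which the required budget is at least $cN/(\log(2+t))^{2/d}$.*

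*In both parts, the gradient procedure may be fully sequential.*

**Proof.** See Appendix A.5. □

In the construction, coarse features of $f$ give the address of finer features, and these in turn give the address of still finer ones. Gradients help little in reading the first address. Without that address, the later features are too costly to find.

**Remark 2.** A saving by a power of $1/\delta$ cannot be lost in this way when $d\le2$. Lemma 1 with cells of diameter at most $\sqrt\delta/(2B)$ gives risk at most $\delta$ on all of $\mathscr S$. It uses $C/\delta$ replications if $d=1$, and $C\log(2/\delta)/\delta$ if $d=2$.

## 4. Replication Savings for SK and SKG

Under Assumption 2, let $N(\varepsilon)$ and $N^+(\varepsilon)$ be the smallest numbers of replications in a deterministic design with $\mathrm{IMSE}\le\varepsilon$ and $\mathrm{IMSE}^+\le\varepsilon$, respectively.

The conditional covariance of $f$ depends only on the points visited. Hence no sequential procedure reaches error $\varepsilon$ with a smaller budget. This includes procedures that estimate the covariance parameters.

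Let $m(\varepsilon)$ be the smallest dimension of a subspace $U\subset L^2$ with $E\operatorname{dist}(f,U)^2\le\varepsilon$. With $N$ uniform points, averaging $y$ times an orthonormal basis function of $U$ estimates its coefficient with mean squared error at most $B^2/N$. Some realization of this design is at least as good as the average, so

$$N(2\varepsilon)\le1+B^2m(\varepsilon)/\varepsilon. \tag{3}$$

### 4.1. Optimal Simulation Budgets

**Theorem 3.** *Suppose that Assumption 2 holds and $0<\delta\le1$. For every SK design with $N$ replications, there is a deterministic SKG design with at most $C\psi(\delta N)/\delta$ replications and $\mathrm{IMSE}^+\le\mathrm{IMSE}+\delta$. In particular, for $0<\varepsilon\le1$,*

$$N^+(\varepsilon)\le\frac C\varepsilon\,\psi\big(\varepsilon N(\varepsilon/2)\big). \tag{4}$$

**Proof.** See Appendix A.6. □

Theorem 3 requires neither stationarity nor a rate of eigenvalue decay. For the converse, we use the following condition. It holds for the Matérn, Gaussian, and rational quadratic covariances, and for all other scale mixtures of Gaussian covariances that have a spectral density.

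**Assumption 3.** *The covariance of $f$ is $\int_{\mathbb R^d}e^{\mathrm i\omega^\top(x-x')}S(|\omega|)\,d\omega$, where $S$ is nonincreasing and $S(R_0)>0$ for some $R_0\in(0,1]$.*

Whenever Assumption 3 is in force, constants may also depend on $S$.

**Lemma 4.** *Under Assumption 2, let $\phi\neq0$ belong to the reproducing kernel Hilbert space $\mathscr H$ of $f$, and let $\ell$ be a continuous linear functional. For every SKG design,*

$$\operatorname{Var}(\ell(f)\mid\text{data})\ge\frac{\ell(\phi)^2}{\|\phi\|_{\mathscr H}^2+\sum_iJ\phi(x_i)^\top\Sigma(x_i)^{-1}J\phi(x_i)}.$$

*For SK, the sum is replaced by $\sum_i\phi(x_i)^2/V(x_i)$.*

**Proof.** Write $f=\xi\phi+f'$, where $\xi\sim\mathcal N(0,\|\phi\|_{\mathscr H}^{-2})$ is independent of $f'$. The right side is the conditional variance when $f'$ is also revealed. □

For integers $j\ge1$, define

$$\lambda_j=\sup_{R_0\le R\le64j}S(R)\Big(\frac R{64j}\Big)^{64j}.$$

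This sequence is positive and nonincreasing, and $\lambda_j\ge S(64j)$.

**Lemma 5.** *Suppose that Assumptions 2 and 3 hold.*

(a) *Every design with $n$ replications satisfies*

$$\mathrm{IMSE}\ge c\sum_{j\ge1}j^{d-1}\min\Big(\lambda_j,\frac1n\Big),\qquad \mathrm{IMSE}^+\ge c\sum_{j\ge1}j^{d-1}\min\Big(\lambda_j,\frac1{nj^2}\Big).$$

(b) *The space $U$ of polynomials of degree at most $Cj$ satisfies $E\operatorname{dist}(f,U)^2\le C\sum_{i\ge j}i^{d-1}\lambda_i$.*

**Proof.** See Appendix A.7. □

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold and $d\neq2$. For all sufficiently small $\varepsilon$,*

$$\frac c\varepsilon\,\psi\big(\varepsilon N(C\varepsilon)\big)\le N^+(\varepsilon)\le\frac C\varepsilon\,\psi\big(\varepsilon N(\varepsilon/2)\big).$$

*For $d=2$, the same holds with the lower bound $c/\varepsilon$.*

**Proof.** The upper bound is (4). Let $n=N^+(\varepsilon)$. For small $\varepsilon$, the term $j=1$ in Lemma 5(a) forces $\lambda_1\ge1/n$ and $n\ge c/\varepsilon$. This settles $d\le2$.

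Let $d\ge3$. If $\lambda_j\ge1/(nj^2)$, then each of the first $j$ minima in the SKG bound is at least $1/(nj^2)$. Hence $j^{d-2}\le C\varepsilon n$, and there is a largest such index $k$.

The terms beyond $k$ give $\sum_{j>k}j^{d-1}\lambda_j\le C\varepsilon$. By Lemma 5(b),

$$m(C\varepsilon)\le Ck^d\le C(\varepsilon n)^{d/(d-2)}.$$

Combining this with (3) and $\varepsilon n\ge c$ proves the lower bound. □

**Remark 3.** A derivative is a mean-square limit of difference quotients. With unlimited replications, SK on $(d+1)k$ points therefore comes arbitrarily close to the accuracy of SKG on $k$ points. In this sense the saving in design points is at most a factor of $d+1$, whereas the saving in replications can be unbounded.

### 4.2. A Sequential Procedure That Attains the Saving

With our normalization, ASK assigns at least $V(x)/\varepsilon$ replications to each point that it adds, under both SK and SKG. This rule is too expensive when gradients are available.

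**Proposition 1.** *Suppose that Assumption 2 holds, the parameters are known, and $m(\varepsilon)\to\infty$ as $\varepsilon\to0$. For a given initial design and all small $\varepsilon$, ASK under SKG uses at least $cN(2\varepsilon)$ replications to reach $\mathrm{IMSE}^+\le\varepsilon$.*

**Proof.** An SKG predictor on $k$ points lies in a subspace of dimension at most $(d+1)k$. Hence $k\ge m(\varepsilon)/(d+1)$ at termination. All but a fixed number of these points receive at least $v/\varepsilon$ replications. Now apply (3). □

We keep the IMSE criterion of ASK and change the allocation.

**Step 0.** Specify $\varepsilon\in(0,1]$ and start with any design, possibly empty.

**Step 1.** If $\mathrm{IMSE}^+\le\varepsilon$, stop.

**Step 2.** Choose a point, new or already visited, at which one further replication gives the smallest $\mathrm{IMSE}^+$. Run that replication and return to Step 1.

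**Theorem 5.** *Under Assumption 2 with known parameters, this procedure adds at most*

$$\big\lceil(1+B^2/v)\,N^+(\varepsilon/2)\big\rceil\le\frac C\varepsilon\,\psi\big(\varepsilon N(\varepsilon/4)\big)$$

*replications before it stops.*

**Proof.** See Appendix A.8. □

## 5. Examples

For a Matérn covariance with smoothness $\nu>1$, we have $S(R)\asymp(1+R)^{-2\nu-d}$ and hence $\lambda_j\asymp j^{-2\nu-d}$. In this case, put $L=\varepsilon^{-1/(2\nu)}$.

For the isotropic Gaussian covariance, $\log\lambda_j=-32j\log j+O(j)$. In this case, put $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

In both cases, Lemma 5(b) gives $m(\varepsilon)\le CL^d$. The upper bounds in Table 1 then follow from (3) and (4). The matching lower bounds, including the logarithm for $d=2$, follow by substituting $\lambda_j$ into Lemma 5(a).

**Table 1.** Exact Orders of the Optimal Budgets for Matérn and Gaussian Covariances

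| Dimension | $N(\varepsilon)$ | $N^+(\varepsilon)$ | Saving factor |
|---|---|---|---|
| $d=1$ | $L/\varepsilon$ | $1/\varepsilon$ | $L$ |
| $d=2$ | $L^2/\varepsilon$ | $(\log L)/\varepsilon$ | $L^2/\log L$ |
| $d\ge3$ | $L^d/\varepsilon$ | $L^{d-2}/\varepsilon$ | $L^2$ |

For $d\ge3$, SKG thus costs as much as SK in two fewer dimensions. The saving is a power of $1/\varepsilon$ for Matérn covariances. It is only polylogarithmic for the Gaussian covariance, which is the type used in the experiments of Wang and Hu (2018).

## 6. Conclusion

We have determined, up to constants, how many replications gradient estimators are guaranteed to save. On fixed designs, $N$ replications can be replaced by order $\psi(\delta N)/\delta$ for every metamodel, and this order is optimal. For arbitrary sequential procedures in dimension at least three, only a constant factor can be guaranteed. Under the SK model, the full saving holds against sequential designs, and a modified ASK procedure attains it.

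Some questions remain. Our constants depend on the dimension, and the general converse in Theorem 4 leaves a logarithmic gap when $d=2$. Theorem 5 assumes known parameters. It would also be useful to have an efficiently computable version of the matching predictor in Theorem 1.

## Appendix. Proofs

### A.1. Proof of Lemma 1

We use the standard potential representation (cf. Gilbarg and Trudinger 2001, Lemma 7.16). Let $a$, $b$, and $\tau$ be independent and uniform on $Q_j$, $\mathscr X$, and $[0,1]$. Put $z=a+\tau(b-a)$. Then

$$\mu_j-\int f=E[(a-b)^\top\nabla f(z)]=\int F_j(z)^\top\nabla f(z)\,dz,$$

where $F_j$ is the density of the vector measure $E[(a-b)\mathbf 1\{z\in\cdot\}]$.

Given $a$ and $\tau$, the density of $z$ is at most $\tau^{-d}$, and it vanishes unless $\tau\ge|z-a|/(2\sqrt d)$. Also $|a-b|=|z-a|/\tau$. Integrating over $\tau$ and then over $a$ gives

$$|F_j(z)|\le C\,E_a|z-a|^{1-d}\le C(h+|z-c_j|)^{1-d},$$

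where $c_j$ is the center of $Q_j$. Hence $\int|F_j|^2\le C\psi(q^d)$.

For a replication at a uniform point $z$, the statistic $y+F_j(z)^\top D$ has mean $\mu_j$. Its second moment is at most $B^2\int(1+|F_j|^2)$. Averaging these statistics, with the same replications for every $j$, proves the lemma. □

### A.2. Proof of Lemma 2

Let $\Gamma$ be a square-integrable random vector and $\xi$ an independent standard normal vector. Guo et al. (2005) proved that

$$2I(\Gamma;\Gamma+\xi)=\int_0^1\operatorname{mmse}(\Gamma\mid\sqrt u\,\Gamma+\xi)\,du,$$

where $I$ is mutual information. The integrand is nonincreasing. Thus, if $\xi$ is independent of $(\Gamma,Z)$,

$$\operatorname{mmse}(\Gamma\mid Z,\Gamma+\xi)\le2I(\Gamma;\Gamma+\xi\mid Z)\le\operatorname{mmse}(\Gamma\mid Z). \tag{5}$$

Let $N_j$ be the number of design points in $Q_j$, counted with repetitions. For each $j$ with $N_j\ge1$, introduce the auxiliary variable

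$$U_j=\mu_j+\sqrt{v/(2N_j)}\,\xi_j'',$$

with fresh standard normal noise. Then $A_i+U_{j(i)}$ equals $f(x_i)$ plus normal noise. Within cell $j$, this noise has covariance

$$\frac v2\big(I+\mathbf 1\mathbf 1^\top/N_j\big)\preceq vI,$$

and it is independent across cells. By adding independent normal noise, we can therefore generate from $(A,U)$ a vector that has the same joint law with $f$ as $\mathbf y$.

Put $Z=(\hat\mu,A)$ and $\gamma=(g_l/\sqrt r)_{l\le r}$. The vector $\gamma$ represents an orthogonal projection of $f$ isometrically. Hence

$$\operatorname{mmse}(\gamma\mid Z,U)\le\operatorname{mmse}(f\mid\mathbf y).$$

The variables $U$ carry little information beyond $Z$. Since $U$ is $\mu$ plus independent noise, the second inequality in (5) gives

$$2I(\gamma;U\mid Z)\le2I(\mu;U\mid Z)\le\sum_j\frac{2N_j}v\,\delta=\frac{2N\delta}v .$$

Observing $W$ is equivalent to observing $\sqrt N\gamma+\xi'$. By (5) and the chain rule,

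$$
\begin{aligned}
N\operatorname{mmse}(\gamma\mid Z,W)&\le2I(\gamma;W\mid Z)\\
&\le2I(\gamma;U\mid Z)+2I(\gamma;W\mid Z,U)\\
&\le2N\delta/v+N\operatorname{mmse}(f\mid\mathbf y).
\end{aligned}
$$

The error $f^*-f$ has three orthogonal parts: the error in the cell averages, the error in $g$, and the variation of $f$ within subcubes. Their expected squared norms are at most $\delta$, $\operatorname{mmse}(\gamma\mid Z,W)$, and $\delta$. The last bound follows from $E(f(x)-f(x'))^2\le B^2|x-x'|^2$. Adding the three bounds proves the lemma. □

### A.3. Proof of Lemma 3

A $\mathcal N(u,\sigma^2)$ variable is the average of $\ell$ independent $\mathcal N(u,\ell\sigma^2)$ variables. Such splitting leaves $\sum_i\sigma_i^{-2}$ unchanged, so we may assume that $\eta^2/\sigma_i^2\le1/32$ for all $i$.

*One coordinate.* Rescale so that $\sigma=1$. Then $u^2\le\eta^2\le1/32$. Put $p=16\eta^2\le1/2$, and let $P(T\ge k)=p^k$. This gives $ET=p/(1-p)\le32\eta^2$ and $\operatorname{Var}T=p/(1-p)^2\le2ET$.

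Let $H_k$ be the Hermite polynomials, normalized by $EH_k(\xi)^2=k!$, and put $\varphi_k=E[\varphi(\xi)H_k(\xi)]$. Then

$$\Phi(u):=E\varphi(u+\xi)=\sum_{k\ge0}\frac{\varphi_k}{k!}u^k.$$

Define

$$\tilde\varphi=\sum_{k=0}^T\frac{\varphi_k}{k!}\,\frac{G_1\cdots G_k}{p^k}. \tag{6}$$

Let $s^2=\operatorname{Var}\varphi(u+\xi)$. For $k\ge1$, we have $\varphi_k=E[(\varphi(\xi)-\Phi(u))H_k(\xi)]$. The Cauchy–Schwarz inequality with weight $e^{u\xi-u^2/2}$ gives

$$\varphi_k^2\le s^2e^{u^2}EH_k(\xi-u)^2.$$

Since $H_k(\xi-u)=\sum_j\binom kj(-u)^jH_{k-j}(\xi)$,

$$EH_k(\xi-u)^2=k!\sum_{j=0}^k\binom kj\frac{u^{2j}}{j!}\le k!\,(1+u^2)^k.$$

The variable $\mathbf 1\{T\ge k\}G_1\cdots G_k/p^k$ has mean $u^k$ and $L^2$ norm at most $(\eta^2/p)^{k/2}=4^{-k}$. Thus the series (6) converges in $L^2$ and has mean $\Phi(u)$. Moreover,

$$\sqrt{\operatorname{Var}\tilde\varphi}\le\sqrt{E(\tilde\varphi-\varphi_0)^2}\le s\,e^{1/64}\sum_{k\ge1}\Big(\frac{\sqrt{33/32}}4\Big)^k\le s .$$

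*Several coordinates.* Apply this transformation to one coordinate at a time, using independent counts. For fixed probes, (6) integrates $\varphi$ against a polynomial times the normal density. The result is therefore bounded in the remaining coordinates.

At each step, condition on the counts and probes already introduced and on the other remaining normal variables. The step preserves the conditional mean and does not increase the conditional second moment. The means and variances of the counts add, which completes the proof. □

### A.4. Proof of Theorem 1

**Part (a).** Use the estimators of Lemma 1. Independently, use the probes that Lemma 3 prescribes for the targets $a_i$ with variances $v/2$ and the targets $g_l$ with variances $r/N$.

Round each $\hat\mu_j$ to a neighboring multiple of $\sqrt\delta$, and each probe to a neighboring multiple of $h$, at random and without bias. The recorded data then lie in a countable set. After rounding, $E(\hat\mu_j-\mu_j)^2\le\delta$, and by (2) we can take $\eta^2=Ch^2$. Therefore

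$$ET\le Ch^2(2N/v+N).$$

Let $\bar n=\max(ET,1/\delta)$. If $T>2\bar n$, run no replications. By Chebyshev's inequality, this event has probability at most $2\delta$. By (1), the total budget is at most $C\psi(\delta N)/\delta$.

Let $\pi$ be a finitely supported prior on $\mathscr S$, and let $f^*$ be the corresponding predictor from Lemma 2. For each value of $\hat\mu$, it is a bounded function of $(A,W)$ with values in a finite-dimensional space. Apply Lemma 3 to each of its coordinates in an orthonormal basis. Under every $s$, and conditionally on $\hat\mu$, the resulting predictor has the same mean as $f^*$ and no larger variance.

Output zero when $T>2\bar n$, which adds at most $2B^2\delta$ to the risk. Then project onto the ball of radius $B$ in $L^2$, which does not increase the loss. Since $\operatorname{mmse}(f\mid\mathbf y)\le\sum_s\pi(s)R(s)$, we obtain a predictor $\tilde f_\pi$ with

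$$\sum_s\pi(s)R^+(\tilde f_\pi,s)\le\sum_s\pi(s)R(s)+C_0\delta, \tag{7}$$

where $C_0=2+2/v+2B^2$. The design does not depend on $\pi$.

It remains to remove the prior. Let $\mathscr P$ be the set of maps from the countable data space into that ball. It is convex, and it is compact in the product of the weak topologies. Each $R^+(\cdot,s)$ is convex and lower semicontinuous on $\mathscr P$.

Take $s_1,\dots,s_k$ with $R(s_i)<\infty$. The set of vectors that dominate $(R^+(\tilde f,s_i))_{i\le k}$ for some $\tilde f\in\mathscr P$ is closed, convex, and closed under increasing any coordinate. If it did not contain $(R(s_i)+C_0\delta)_{i\le k}$, a strictly separating hyperplane would have nonnegative weights. These weights would define a prior that contradicts (7).

Hence the closed sets $\{\tilde f:R^+(\tilde f,s)\le R(s)+C_0\delta\}$ have the finite intersection property. By compactness, they have a common element. Replacing $\delta$ by $\delta/C_0$ proves part (a).

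**Part (b).** For $\alpha\in\mathbb Z_{\ge0}^d\setminus\{0\}$, the functions

$$e_\alpha(x)=\sqrt2\cos(\pi\alpha^\top x)$$

are orthonormal. Let $\mathscr A$ consist of $\lceil t\rceil$ indices with the smallest $|\alpha|_1$. Then $\max_{\mathscr A}|\alpha|_1\le Ct^{1/d}$ and $\sum_{\mathscr A}|\alpha|_1^{-2}\ge c\psi(t)$.

Consider $f=\sum_{\mathscr A}\theta_\alpha e_\alpha$ with $|\theta_\alpha|\le\rho=ct^{-2}$, and let the noise be $\mathcal N(0,vI_{d+1})$. For small $c$, these simulators belong to $\mathscr S$. The $e_\alpha$ with $\alpha\in\mathscr A$ are also orthonormal on the midpoint grid with $\lfloor N^{1/d}\rfloor^d$ points. Least squares on this grid has risk at most $2^dv\lceil t\rceil/N\le C\delta$.

In any sequential gradient procedure with budget $n$, the Fisher information for $\theta_\alpha$ is

$$E\sum_i|Je_\alpha(x_i)|^2/v\le Cn|\alpha|_1^2.$$

Give the $\theta_\alpha$ independent squared-cosine priors on $[-\rho,\rho]$, each with Fisher information $C\rho^{-2}$. By the van Trees inequality (Gill and Levit 1995), the Bayes risk of each coordinate is at least the reciprocal of the sum of the prior information and the mean sample information. A $\delta$-matching procedure must therefore satisfy

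$$C\delta\ge\sum_{\mathscr A}\frac c{t^4+n|\alpha|_1^2}\ge\frac{c\psi(t)}{t^4+n}.$$

If $N\ge Ct^5$ with $C$ large, this gives $n\ge c\psi(t)/\delta$. □

### A.5. Proof of Theorem 2

Let the noise be $\mathcal N(0,vI_{d+1})$.

*Sizes.* Fix a large integer $M_*\ge2000$. Start from $\max(\lceil t^3\rceil,M_*)$, and apply the map $M\mapsto\lceil72\log_2M\rceil$ as long as the result is at least $M_*$. For part (b), apply it at most once. List the resulting integers in increasing order as $M_1,\dots,M_k$. Put $K_1=1$ and $K_i=2^{M_{i-1}}$ for $i\ge2$. Then

$$M_{i+1}\ge2M_i,\qquad M_i\ge2^i,\qquad M_i^{72}\le K_i\le2M_i^{72}\quad(i\ge2).$$

In part (a), $M_1\le C$. In part (b), $M_1\le C\log(2+t)$. It thus suffices to construct a $k$-stage value procedure for which matching requires $cNM_1^{-2/d}$ replications.

*Surfaces.* For every $M\ge1$, there are $2^M$ binary codewords of length $8M$ with pairwise Hamming distances at least $M$ (Tsybakov 2009, Lemma 2.9). Fix a smooth bump with values in $[0,1]$ that is supported inside a cube and equals one at its center. A *block of order $M$* is a list of $8M$ disjoint rescaled copies of this bump. The block *displays* $w\in\{1,\dots,2^M\}$ at height $\rho$ if its coefficients are $\rho$ times the entries of codeword $w$.

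Choose disjoint cubes $X_0,\dots,X_k\subset\mathscr X$, where $X_i$ has side $2^{-i}$. For $i\ge1$, place $K_i$ blocks of order $M_i$ in $X_i$, using bumps of common width comparable to $2^{-i}(K_iM_i)^{-1/d}$. Place one block of order $M_k$ in $X_0$, with common width comparable to $M_k^{-1/d}$.

Let $w_0=1$ and $w_i\in\{1,\dots,2^{M_i}\}$ for $1\le i\le k$. Define $f_w$ as follows.

- In $X_i$, $i\ge1$, block number $w_{i-1}$ displays $w_i$ at height $\rho_i$, where $\rho_i^2=256v\,2^iM_i/N$.
- The block in $X_0$ displays $w_k$ at the height $\rho_0$ that gives each displayed bump the squared norm $40\delta/M_k$. Thus $\rho_0^2\le C\delta$.
- The function $f_w$ vanishes everywhere else.

Let $I_i$ be the supremum of $|Jf_w|^2/v$ over $X_i$ and over $w$. Using $d\ge3$, $8^i\le M_i^3$, and $t\le M_k^{1/3}$, we obtain

$$I_0\le\frac{CM_k}N,\qquad I_1\le\frac{CM_1^{1+2/d}}N,\qquad I_i\le\frac{CK_i^{2/3}M_i^5}N\quad(i\ge2). \tag{8}$$

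The numerators are bounded by a polynomial in $t$. For $N\ge Ct^C$, all these simulators therefore belong to $\mathscr S$, and $N2^{-i}\ge8M_i$ for every $i\ge1$.

*The value procedure.* Put $\hat w_0=1$. At stage $i$, run $\lfloor N2^{-i}/(8M_i)\rfloor$ replications at each bump center of block $\hat w_{i-1}$ in $X_i$. Let $\hat w_i$ be the least squares codeword. After stage $k$, output $f_{\hat w}$.

Suppose that $\hat w_{i-1}$ is correct. The mean vectors of two distinct codewords are then at squared distance at least $16vM_i$. Stage $i$ thus errs with probability at most $2^{M_i}e^{-2M_i}\le e^{-M_i}$. Also,

$$\|f_w\|^2\le C\delta+\sum_{i\ge1}2^{-id}\rho_i^2/K_i\le CM_1\delta .$$

The risk is therefore at most $CM_1e^{-M_1}\delta$, with $C$ independent of $M_*$. We fix $M_*$ so that this is at most $\delta$.

A $\delta$-matching procedure then has risk at most $2\delta$ at every $f_w$. Distinct values of $w_k$ give functions on $X_0$ at squared distance at least $40\delta$. By Markov's inequality, choosing the nearest of these functions recovers $w_k$ with probability at least $4/5$.

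*The lower bound.* Suppose that the matching procedure has budget $n\le\eta NM_1^{-2/d}$, where $\eta$ is a small constant. Let the $w_i$ be independent and uniform. Consider three joint laws of $w$ and the record of the procedure:

- under $P$, the surface is $f_w$;
- under $P^1$, only its parts in $X_0\cup X_1$ are present;
- under $P^0$, only its part in $X_0$ is present.

For $2\le i\le k$, let $n_i$ count the replications in block $w_{i-1}$ of $X_i$. Under $P^0$, the record is independent of $w_{i-1}$, so $E^0n_i\le n/K_i$.

The likelihood ratio $\Lambda=dP^1/dP^0$ is a product of at most $n$ normal likelihood ratios. Each has conditional sixth moment at most $e^{15I_1}$. Hence $E^0\Lambda^6\le e^{15nI_1}$. Hölder's inequality and $n_i\le n$ give

$$E^1n_i\le n\,e^{5nI_1/2}K_i^{-5/6}\le nK_i^{-3/4}.$$

The last step holds for small $\eta$, because $nI_1\le C\eta M_1$ and $K_i\ge2^{M_1}$.

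By (8) and the chain rule for Kullback–Leibler divergence,

$$\mathrm{KL}(P^1\,\|\,P)\le\frac12\sum_{i\ge2}I_i\,E^1n_i\le C\eta\sum_{i\ge2}M_i^5K_i^{-1/12}\le C\eta\sum_{i\ge2}M_i^{-1}\le C\eta .$$

For small $\eta$, Pinsker's inequality shows that $P$ and $P^1$ are within $1/4$ in total variation.

Under $P^1$, the mutual information between $w_k$ and the record is at most the average divergence from the law of the record under $f=0$. This divergence is at most $n(I_0+I_1)/2\le C\eta M_k$. By Fano's inequality, $w_k$ is recovered under $P^1$ with probability at most $C\eta+1/M_k\le1/4$.

Under $P$, the probability of recovery is thus at most $1/2$. This contradicts the bound $4/5$. □

### A.6. Proof of Theorem 3

Use the construction of Section 3.1 without rounding. The bounds in Lemma 1 and in (2) remain valid after averaging over $f$, and all the estimators are unbiased given $f$. Put $\eta^2=4dB^2h^2$.

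Let $u$ be one of the targets $a_i$ or $g_l$, and let $\sigma^2$ be its noise variance in Lemma 2. Run a Poisson number of probes with mean $\lambda=\eta^2/\sigma^2$, and let $\hat u$ be their sum divided by $\lambda$. Then

$$E[\hat u\mid f]=u,\qquad E(\hat u-u)^2=EG^2/\lambda\le\sigma^2.$$

Add independent centered noise to make this error variance exactly $\sigma^2$.

Given $f$, the errors $\hat u-u$ are centered, mutually independent, and independent of $\hat\mu-\mu$. Consequently, $(f,\hat\mu,(\hat u))$ has the same means and covariances as a jointly Gaussian family $(f,\hat\mu',A,W)$ of the kind in Lemma 2. Here $\hat\mu'-\mu$ is an independent normal vector with the covariance of $\hat\mu-\mu$.

In the Gaussian family, $f^*$ is linear in $(\hat\mu',A,W)$. The same linear map applied to $(\hat\mu,(\hat u))$ has the same expected squared error, which is at most $\mathrm{IMSE}+C\delta$.

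The design is independent of $f$, and SKG is the optimal predictor for each realization of the design. Thus the mean of $\mathrm{IMSE}^+$ over the random design is at most $\mathrm{IMSE}+C\delta$.

The total number $T$ of probes is Poisson with mean at most $CNh^2$. Replace the design by the empty one when $T>2\max(ET,1/\delta)$. This adds at most $2B^2\delta$ to the mean error, and (1) bounds the budget. Choose a realization that is no worse than the mean, and rescale $\delta$. Taking $\delta=\varepsilon/2$ gives (4). □

### A.7. Proof of Lemma 5

**Part (a).** Take $e_\alpha$ as in Appendix A.4. Put $j=|\alpha|_1$ and $\tau=\alpha^\top x/j$, so that $|\tau|\le1$ on $\mathscr X$ and $|\nabla\tau|\le1$. Fix $R\in[R_0,64j]$ with $S(R)>0$.

We first construct a real trigonometric sum $p$, with frequencies of norm at most $R/2$, such that

$$\sup_{\mathscr X}|p-\cos(\pi j\tau)|\le\tfrac18,\qquad \sup_{\mathscr X}|\nabla p|\le Cj,\qquad \sup_{\mathbb R^d}|p|\le(64j/R)^{32j}. \tag{9}$$

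If $R>16j$, take $p=\cos(\pi j\tau)$. Otherwise, put $\ell=32j$ and $b=R/(64j)\le1/4$. The function

$$F(z)=\cos\big(\pi j\arcsin(bz)/b\big)$$

is analytic on $|z|<4$. Since $|\arcsin\zeta|\le\pi|\zeta|/2$ for $|\zeta|<1$, it is bounded there by $e^{2\pi^2j}\le2^\ell/8$.

Let $P$ be the Taylor polynomial of $F$ of degree $\ell$. Cauchy's estimates give $|F-P|\le1/8$ on $|z|\le2$, and hence $|F'-P'|\le1/8$ on $|z|\le1$. Set $p=P(\sin(b\tau)/b)$. Its frequencies have norm at most $\ell b=R/2$.

The first two bounds in (9) hold because $F(\sin(b\tau)/b)=\cos(\pi j\tau)$ for $|\tau|\le1$. The third follows from

$$|p|\le2^\ell\sum_{i=0}^\ell(4b)^{-i}\le(\ell+1)2^{-\ell}b^{-\ell}\le b^{-\ell}.$$

Next, fix a real function $\chi\in L^2(\mathbb R^d)$ whose Fourier transform is supported in $|\omega|\le R_0/2$ and which satisfies $1/2\le\chi\le1$ on $\mathscr X$. The characteristic function of the uniform law on a small ball has these properties.

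The product $\phi=\chi p$ has its Fourier transform supported in $|\omega|\le R$, where $S\ge S(R)$. Its restriction to $\mathscr X$ therefore satisfies

$$\|\phi\|_{\mathscr H}^2\le\frac C{S(R)}\int_{\mathbb R^d}\phi^2\le\frac C{S(R)}\Big(\frac{64j}R\Big)^{64j}.$$

Choose $R$ to attain at least half of the supremum that defines $\lambda_j$. Then $\|\phi\|^2_{\mathscr H}\le C/\lambda_j$. By (9), we have $|\phi|\le C$ and $|J\phi|\le Cj$ on $\mathscr X$, and

$$\langle\phi,e_\alpha\rangle\ge\sqrt2/4-1/8>1/5 .$$

By Lemma 4, the conditional variance of $\langle f,e_\alpha\rangle$ is at least $c/(\lambda_j^{-1}+n)$ for SK and at least $c/(\lambda_j^{-1}+nj^2)$ for SKG. There are at least $cj^{d-1}$ indices with $|\alpha|_1=j$. Summing over $\alpha$ and applying Bessel's inequality proves part (a).

**Part (b).** Put $k=128j$, and let $U$ be the space of polynomials of degree less than $\ell=\lceil e\sqrt d\,\rceil k$. The spectral representation gives

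$$E\operatorname{dist}(f,U)^2=\int S(|\omega|)\operatorname{dist}(e^{\mathrm i\omega^\top x},U)^2\,d\omega,$$

where complex coefficients are allowed on the right.

The distance in the integrand is at most one. For $|\omega|\le k$, Taylor's theorem bounds it by $(\sqrt d\,|\omega|)^\ell/\ell!\le(|\omega|/k)^k$. We split the integral into three regions:

- The region $|\omega|<R_0$ contributes at most $C(R_0/k)^k\le C\lambda_{2j}$.
- The region $R_0\le|\omega|\le k$ contributes at most $Cj^d\lambda_{2j}$.
- The region $|\omega|>k$ contributes at most $C\sum_{i\ge2j}i^{d-1}S(64i)$.

Since $\lambda_i$ is nonincreasing and $\lambda_i\ge S(64i)$, each contribution is at most $C\sum_{i\ge j}i^{d-1}\lambda_i$. □

### A.8. Proof of Theorem 5

Following Mussmann (2026), we track the reciprocal of the error. Let $K_n$ be the conditional covariance after $n$ steps, and let $\Phi_n=\int K_n(z,z)\,dz$. Put

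$$c_x(z)=J_xK_n(x,z),\qquad Q(x,z)=c_x(z)^\top\Sigma(x)^{-1}c_x(z),\qquad \rho=1+B^2/v.$$

The conditional covariance of a new output $(y,D)$ at $x$ is at most $\Sigma(x)+B^2I\preceq\rho\Sigma(x)$. One replication at $x$ therefore lowers $\Phi_n$ by at least $\rho^{-1}\int Q(x,z)\,dz$.

Let $x_1^*,\dots,x_{N^*}^*$ be a design with $N^*=N^+(\varepsilon/2)$ replications whose conditional variance $\sigma_*^2$ satisfies $\int\sigma_*^2\le\varepsilon/2$. Adding this design to the current one leaves a conditional variance of at most $\sigma_*^2(z)$. Apply Lemma 4 to the current centered conditional field, with $\phi=K_n(\cdot,z)$ and with $\ell$ equal to evaluation at $z$. This gives

$$K_n(z,z)^2\le\sigma_*^2(z)\Big(K_n(z,z)+\sum_iQ(x_i^*,z)\Big).$$

Take square roots, integrate, and use the Cauchy–Schwarz inequality:

$$\Phi_n^2\le\frac\varepsilon2\Big(\Phi_n+\sum_i\int Q(x_i^*,z)\,dz\Big).$$

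If $\Phi_n>\varepsilon$, the sum on the right is at least $\Phi_n^2/\varepsilon$. Step 2 then lowers the error by at least $\Phi_n^2/(\rho\varepsilon N^*)$, so

$$\frac1{\Phi_{n+1}}-\frac1{\Phi_n}\ge\frac1{\rho\varepsilon N^*}.$$

Hence the procedure stops within $\lceil\rho N^*\rceil$ steps. The second bound in the theorem follows from (4). □
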